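\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{Randomized Allocation for Contextual Bandits with Arbitrarily Dependent Delays: An Exact Condition for Strong Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nonparametric bandits with covariates in which delays may be infinite and may depend in any way on the covariates, the arms and the rewards themselves. We give a necessary and sufficient condition on the delays for a strongly consistent allocation rule to exist, and a randomized histogram rule that is strongly consistent whenever it holds. The rule allows any covariate distribution, integrable mean functions and uniformly integrable errors.
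\end{abstract}

\section{Introduction}

The bandit problem of \citet{robbins1952} models a physician who must learn which treatment is best while treating patients. When the best treatment varies with the patient, the problem becomes a bandit with covariates. \citet{yang2002} showed that randomized allocation with nonparametric regression is then strongly consistent: its cumulative mean reward is almost surely asymptotic to the optimal one. For bounded rewards that are observed at once, \citet{blanchard2023} removed the continuity and design assumptions.

In practice, responses arrive late or never. \citet[Theorem 2]{arya2020} proved strong consistency with delays, using histogram estimates. They require a design density bounded above and below, continuous mean functions, Bernstein errors, and an expected number of observed rewards that grows faster than $\log n$. Most importantly, the delays must be independent of one another and of the data. The variants in \citet{arya2020b}, which update their tuning only when rewards arrive, keep these assumptions.

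Independence fails whenever the time needed to learn an outcome is related to the outcome, as it is for survival times. Without covariates, \citet{lancewicki2021} and \citet{han2026} bound the regret under reward-dependent delays. They take the reward--delay pairs to be independent and identically distributed, and need the missing mass to be small relative to the gaps between arms. \citet{mahrooghi2024} handle nonignorable missingness through an observed mediator. For contextual bandits with adversarial delays, \citet{levy2025} give bounds in terms of the total delay. It is classical that losing a fixed fraction of outcomes can destroy identifiability \citep{manski1989}. These results do not determine which assumptions on dependent delays permit consistency.

To our knowledge that question has been open, and we answer it here. Imagine drawing $k$ rounds at random, from a distribution chosen without seeing the data, and checking whether all $k$ rewards eventually arrive. We call this an audit. Under arbitrary dependence, strong consistency is achievable \emph{if and only if} some audit has a success probability that does not decay exponentially in $k$ (Theorems \ref{thm:suff} and \ref{thm:nec}). The sufficiency theorem also covers the setting of \citet{arya2020}, without their design, continuity, Bernstein and growth conditions. Theorem \ref{thm:ign} gives the exact condition, a strictly weaker one, for delays that depend on covariates and arms but not on pending rewards.

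Audits are a form of the fractional covers of \citet{talagrand2010}. To extract one from a consistent rule we combine three existing tools: the duality theorem of \citet{kellerer1984}, the compressions of \citet{kleitman1966}, and a Fourier argument adapted from the work of \citet{li2026} on Talagrand's discrete convexity problem.

\section{Problem setup}

There are $\ell\ge2$ arms. In round $j$ a covariate $X_j\in[0,1]^d$ is seen and an arm $I_j$ is pulled. Arm $i$ would pay $Y_{i,j}=f_i(X_j)+\epsilon_{i,j}$. Randomization uses independent uniform variables $U_j\in[0,1)$, which are independent of the covariates and errors. By \emph{the data} we mean the sequence $(X_j,\epsilon_{1,j},\dots,\epsilon_{\ell,j},U_j)_{j\ge1}$.

The reward $Y_{I_j,j}$ arrives at time $t_j=j+d_j$, where $d_j\in[0,\infty]$. Unless stated otherwise, the joint distribution of the delays and the data is unrestricted. Write $[n]=\{1,\dots,n\}$ and
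\[
A_n=\{j:t_j\le n\}\subseteq[n],\qquad A_\infty=\{j:d_j<\infty\}.
\]
An allocation rule $\delta$ chooses $I_{n+1}$ as a measurable function of $(X_j,U_j)_{j\le n+1}$ and $(j,t_j,Y_{I_j,j})_{j\in A_n}$. With $f^*=\max_i f_i$, let
\[
R_n(\delta)=\frac{\sum_{j=1}^n f_{I_j}(X_j)}{\sum_{j=1}^n f^*(X_j)}.
\]
As in \citet{yang2002}, $\delta$ is \emph{strongly consistent} if $R_n(\delta)\to1$ almost surely.

\begin{definition}
An audit is a sequence $w=(w_k)_{k\ge1}$, where $w_k$ assigns nonnegative weights of total at most one to the $k$-element subsets of $\N$. For $A\subseteq\N$ put $W_k(A)=\sum_{S\subseteq A,\,|S|=k}w_k(S)$. The set $A$ passes the audit if
\[
\limsup_{k\to\infty}W_k(A)^{1/k}=1.
\]
\end{definition}

We identify subsets of $\N$ with binary sequences. The law of independent Bernoulli$(p)$ coordinates, finitely or infinitely many, is denoted by $P_p$.

\section{The proposed strategy}\label{sec:strategy}

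Let $\cP_m$ partition $[0,1]^d$ into dyadic cubes of side $2^{-\lfloor(\log_2m)/d\rfloor}$. These partitions are nested, and $|\cP_m|\le m$. Put
\[
J_{i,m}=\Big[\frac{i-1}{\ell},\ \frac{i-1}{\ell}+\frac1{\ell m}\Big),\qquad 1\le i\le\ell .
\]
The strategy is an $\epsilon$-greedy scheme run in stages. As in \citet{arya2020b}, exploration decreases only when information arrives.

\begin{enumerate}[Step 1.]
\item \textbf{Initialize.} Start in stage $m=1$, with $g_0\equiv1$.
\item \textbf{Select and pull.} In a round $n$ of stage $m$, pull arm $i$ if $U_n\in J_{i,m}$. If $U_n$ is in none of these intervals, pull $g_{m-1}(X_n)$.
\item \textbf{Test for the end of the stage.} Collect the rewards due by time $n$ and apply a stopping criterion. If it is not met, stay in stage $m$.
\item \textbf{Estimate the best arm.} If it is met, set $\tau_m=n$ and compute a map $g_m:[0,1]^d\to[\ell]$ that is constant on each cube of $\cP_m$. Stage $m+1$ starts with round $n+1$.
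\item \textbf{Repeat.} Return to Step 2 with the next round.
\end{enumerate}
The stopping criterion and $g_m$ are specified in Section \ref{sec:hist}.

\subsection{Consistency of the proposed strategy}

\textbf{Assumption 1.} The vectors $(X_j,\epsilon_{1,j},\dots,\epsilon_{\ell,j})$, $j\ge1$, are independent, and the $X_j$ have a common law $P_X$. The errors form a uniformly integrable family, and $\E(\epsilon_{i,j}\mid X_j)=0$.

\textbf{Assumption 2.} Each $f_i$ is Borel with $\E|f_i(X_1)|<\infty$, and $\E f^*(X_1)>0$.

For a Borel map $g$ from covariates to arms, let $\rho(g)=\int(f^*(x)-f_{g(x)}(x))\,P_X(dx)$.

\begin{theorem}\label{thm:general}
Under Assumptions 1 and 2 there is an event of probability one, determined by $(X_j,U_j)_{j\ge1}$, on which the following holds. If $m^9\le\tau_m<\infty$ for all $m$ and $\rho(g_m)\to0$, then $R_n\to1$.
\end{theorem}

The proof is in Appendix \ref{app:general}. The event does not involve the delays, so they may even depend on future data.

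\section{The audited histogram method}\label{sec:hist}

Fix an audit $w$. Stage $m$ ends after its first round $n$ for which
\begin{equation}\label{eq:stop}
W_k(A_n)\ge\exp(-k/m^8)\quad\text{for some }k\ge m^9.
\end{equation}
Necessarily $k\le n$, and we take the smallest such $k$. Whenever $W_k(A)>0$, define
\[
v_j(k,A)=\frac{1}{kW_k(A)}\sum_{S:\ j\in S\subseteq A,\ |S|=k}w_k(S).
\]
These weights sum to one and vanish outside $A$. Let $[y]_m=\max(-m,\min(y,m))$. For $B\in\cP_m$, set
\[
\zeta_j^{m,i,B}=\ell m\,\one\{U_j\in J_{i,m},\,X_j\in B\}\,[Y_{i,j}]_m,
\qquad
\hat F_i(B)=\sum_jv_j(k,A_n)\,\zeta_j^{m,i,B}.
\]
This is an inverse probability weighted estimate of $F_i(B)=\int_Bf_i\,dP_X$. On $B$, let $g_m$ be the smallest maximizer of $\hat F_i(B)$ over $i$. We call the resulting rule $\delta_w$.

The estimate uses only observed rewards. Indeed, a round $j\in A_n$ belongs to a stage $m'\le m$, and $J_{i,m}\subseteq J_{i,m'}$. Hence $U_j\in J_{i,m}$ forces $I_j=i$.

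\subsection{Allocation with audited histogram estimates}

\textbf{Assumption 3.} Either the audit is nonrandom, or it is independent of the data and $w_k(S)$ is known at time $n$ whenever $S\subseteq A_n$.

The second alternative covers delays that are independent of the data. In that case order the observed rounds by $t_j$, breaking ties by $j$. Let $w_k$ be the unit mass on the first $k$ of them, or zero if fewer than $k$ ever arrive. The set $A_\infty$ passes this \emph{first-arrival audit} exactly when it is infinite.

Put $u_m=\sup_{i,j}\E(|Y_{i,j}|-m)_+$. Assumptions 1 and 2 give $u_m\to0$.

\begin{lemma}\label{lem:est}
Under Assumptions 1--3 there is an almost surely finite variable $\Gamma$, determined by the data and the audit, with the following property. For all $i$, $m$ and $k\ge m^9$, and all $A\subseteq\N$ with $W_k(A)\ge\exp(-k/m^8)$,
\[
\sum_{B\in\cP_m}\Big|\sum_jv_j(k,A)\zeta_j^{m,i,B}-F_i(B)\Big|\le\frac{2\ell(1+\Gamma)}m+u_m .
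\]
\end{lemma}

The proof is in Appendix \ref{app:est}.

\begin{theorem}\label{thm:suff}
Under Assumptions 1--3, the rule $\delta_w$ is strongly consistent whenever $A_\infty$ passes $w$ almost surely. If $w$ is nonrandom, then outside a single null set of data, $R_n(\delta_w)\to1$ simultaneously for all delay sequences whose set $A_\infty$ passes $w$.
\end{theorem}

\begin{proof}
Work on the event of Theorem \ref{thm:general} intersected with $\{\Gamma<\infty\}$, and suppose that $A_\infty$ passes. For every $m$, some $k\ge m^9$ has $W_k(A_\infty)>\exp(-k/m^8)$. Since $W_k(A_n)\uparrow W_k(A_\infty)$, condition \eqref{eq:stop} holds for all large $n$. Thus every stage ends, and $\tau_m\ge m^9$.

Because $g_m$ maximizes the estimates, on each $B\in\cP_m$ we have
\[
\max_iF_i(B)-F_{g_m(B)}(B)\le\sum_i|\hat F_i(B)-F_i(B)|.
\]
Let $f_{i,m}$ be the conditional expectation of $f_i$ given $\cP_m$ under $P_X$. Then $\sum_B\max_iF_i(B)=\int\max_if_{i,m}\,dP_X$. Lemma \ref{lem:est} therefore gives
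\[
\rho(g_m)\le\sum_i\int|f_i-f_{i,m}|\,dP_X+\frac{2\ell^2(1+\Gamma)}m+\ell u_m .
\]
The first term tends to zero by martingale convergence. So $\rho(g_m)\to0$, and Theorem \ref{thm:general} applies.
\end{proof}

\subsection{Necessity of the audit condition}

Knowledge about the delays can be expressed in two ways, and we treat both.

\begin{enumerate}[(I)]
\item A law $\mu$ on $[0,\infty]^\N$ is given. Delays are \emph{admissible} if $(d_j)_{j\ge1}$ has law $\mu$.
\item A \emph{pattern class} $\cA$ is given, meaning a nonempty Borel family of subsets of $\N$ that is closed under supersets and finite changes. Delays are \emph{admissible} if $A_\infty\in\cA$ almost surely.
\end{enumerate}

Call delays \emph{nonanticipating} if, for every $n$, the arrivals up to time $n$ are determined by $(I_j,Y_{I_j,j})_{j\le n}$ and an auxiliary variable independent of the data.

In the \emph{coin model} with parameter $\theta$, the covariates are uniform and $y\sim P_\theta$ is independent of them. In round $j$, arm 1 pays $y_j$ and every other arm pays $1-y_j$. This model has constant mean functions and bounded errors.

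\begin{theorem}\label{thm:nec}
In each of the settings (I) and (II), the following are equivalent.
\begin{enumerate}[(a)]
\item Some nonrandom audit is passed by $A_\infty$ for $\mu$-almost every delay sequence (setting I), or by every member of $\cA$ (setting II).
\item Some rule is strongly consistent for every model satisfying Assumptions 1 and 2 and all admissible delays.
\item For each $\eta\in(0,1/2)$, some rule is strongly consistent for both coin models $\theta=1/2\pm\eta$ and all admissible delays.
\end{enumerate}
In setting (II) the equivalence persists if (c) is required only for nonanticipating delays.
\end{theorem}

Say that $A$ \emph{separates} two sets $E^-,E^+$ of binary sequences if no $y^-\in E^-$ and $y^+\in E^+$ agree at all coordinates in $A$. The main step is the following lemma, proved in Appendix \ref{app:sep}.

\begin{lemma}\label{lem:sep}
Let $\mathcal F$ be any family of subsets of $\N$, and let $\eta_r\in(0,1/2)$ tend to zero. Suppose that for each $r$ there are Borel sets $E_r^\pm$, with $P_{1/2\pm\eta_r}(E_r^\pm)=1$, that are separated by every member of $\mathcal F$. Then some nonrandom audit is passed by every member of $\mathcal F$.
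\end{lemma}

We also use a consequence of Kellerer's duality theorem \citep[Proposition 2.1]{bgms2009}.

\begin{quote}
\textbf{(K)} Let $\nu_1,\dots,\nu_q$ be Borel probability measures on Polish spaces, and let $D$ be a Borel subset of the product. If $D$ is null under every coupling of $\nu_1,\dots,\nu_q$, then $D$ is disjoint from some product $E_1\times\dots\times E_q$ of Borel sets with $\nu_i(E_i)=1$.
\end{quote}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Theorem \ref{thm:suff} shows that (a) implies (b), and (b) clearly implies (c). Assume (c). Fix $\eta$ and the corresponding rule, and write $P^\pm=P_{1/2\pm\eta}$.

Under $P^+$, $R_n\to1$ means that the frequency of arm 1 tends to one. Under $P^-$, it means that this frequency tends to zero. Run the rule on coin sequences $y^-$ and $y^+$, with the same delays and the same independently drawn $(X_j,U_j)_{j\ge1}$. If $y^-$ and $y^+$ agree on $A_\infty$, then by induction the two runs pull the same arms. Hence
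\begin{equation}\label{eq:fail}
y^-=y^+\text{ on }A_\infty\quad\Longrightarrow\quad R_n\not\to1\text{ in at least one of the two runs.}
\end{equation}

\emph{Setting (I).} Let $D$ be the Borel set of triples $(y^-,y^+,(d_j))$ such that $y^-=y^+$ on $A_\infty$. Under any coupling of $P^-$, $P^+$ and $\mu$, both runs have admissible delays. So $D$ is null by \eqref{eq:fail}. By (K), there are sets $E^\pm$ of full $P^\pm$-measure that are separated by $A_\infty$ for $\mu$-almost every delay sequence. Apply this along a sequence $\eta_r\to0$ and discard countably many $\mu$-null sets. Lemma \ref{lem:sep} then gives (a).

\emph{Setting (II).} Let $(y^-,y^+)$ be any coupling of $P^-$ and $P^+$, and put $C=\{j:y_j^-=y_j^+\}$. We claim that $P(C\in\cA)=0$.

Let $A^*=C$ if $C\in\cA$, and $A^*=\N$ otherwise. Then $A^*\in\cA$. Sampling from regular conditional distributions gives Borel maps $\Phi^\pm$ such that $(y^\pm,\Phi^\pm(y^\pm,\xi))$ has the law of $(y^\pm,A^*)$, where $\xi$ is an independent uniform variable.

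Fix $\gamma>0$. For each $j$ choose an integer $s_j\ge j$ so large that, for both signs, the event $\{j\in\Phi^\pm\}$ differs with probability at most $\gamma2^{-j}$ from an event $H_j^\pm\in\sigma(\xi,y_1^\pm,\dots,y_{s_j}^\pm)$. Release reward $j$ at time $s_j$ if $H_j^\pm$ occurs, and never otherwise. These delays are nonanticipating, because the arm and reward of a round determine its coin. By the Borel--Cantelli lemma, $A_\infty$ differs from $\Phi^\pm$ by a finite set almost surely. The delays are therefore admissible, and $R_n\to1$ almost surely.

Moreover, $A_\infty=\Phi^\pm$ with probability at least $1-\gamma$. So if we instead set $t_j=s_j$ for $j\in\Phi^\pm$ and $t_j=\infty$ otherwise, then $R_n\to1$ with probability at least $1-\gamma$. By equality in law, the same holds with $A^*$ in place of $\Phi^\pm$. The two runs now share their delays, so \eqref{eq:fail} gives $P(C\in\cA)\le2\gamma$. Since $\gamma$ is arbitrary, the claim follows.

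By (K), there are sets $E^\pm$ of full $P^\pm$-measure such that no pair in $E^-\times E^+$ has its agreement set in $\cA$. As $\cA$ is closed under supersets, each of its members separates $E^-$ and $E^+$. Lemma \ref{lem:sep} again gives (a).
\end{proof}

\subsection{Delays that do not depend on pending rewards}

Call delays \emph{ignorable} if there is a variable $\xi$, independent of the data, with the following property. For every $n$, the set $A_n$ and its arrival times are determined by $\xi$, the sequence $(X_j,U_j)_{j\ge1}$ and the rewards observed by time $n-1$. Such delays may depend on all the covariates and on the arms pulled so far.

\begin{theorem}\label{thm:ign}
Consider the models satisfying Assumptions 1 and 2 in which the $f_i$ are continuous and the errors are independent of the covariates. Let $\cA$ be a pattern class. Some rule is strongly consistent for all these models and all ignorable delays with $A_\infty\in\cA$ almost surely if and only if $P_p(\cA)=0$ for every $p\in(0,1)$.
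\end{theorem}

The proof is in Appendix \ref{app:ign}.

\subsection{Effects of the delay distributions}

One observation rules out audits in many cases. Suppose that a random set $A$ satisfies
\begin{equation}\label{eq:spread}
P(S\subseteq A)\le Cp^{|S|}\quad\text{for all finite }S,
\end{equation}
with constants $C$ and $p<1$. Then $\E\sum_k\lambda^kW_k(A)<\infty$ for $1<\lambda<1/p$. So $A$ almost surely fails any given nonrandom audit. This applies in particular to $A\sim P_p$.

We begin with the mutually independent delays of \citet{arya2020}.

\begin{corollary}\label{cor}
Let the $d_j$ be mutually independent with given laws, and put $p_j=P(d_j<\infty)$. A rule that is strongly consistent under Assumptions 1 and 2 exists
\begin{enumerate}[(i)]
\item for delays independent of the data, if and only if $\sum_jp_j=\infty$;
\item for every dependence between delays and data, if and only if $\limsup_jp_j=1$.
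\end{enumerate}
\end{corollary}

\begin{proof}
(i) If the sum diverges, $A_\infty$ is almost surely infinite, and Theorem \ref{thm:suff} applies with the first-arrival audit. Otherwise $A_\infty$ is almost surely finite. Independent coin sequences then agree on it with positive probability, and \eqref{eq:fail} excludes every rule.

(ii) If $\limsup p_j=1$, choose $j_1<j_2<\cdots$ with $\sum_r(1-p_{j_r})<\infty$. Let $w_k$ be the unit mass on $\{j_{k+1},\dots,j_{2k}\}$. Almost surely $W_k(A_\infty)=1$ for all large $k$. If $\limsup p_j<1$, then $A_\infty$ satisfies \eqref{eq:spread}. Apply Theorem \ref{thm:nec}.
\end{proof}

The proof in \citet{arya2020} treats the errors as independent and centered given the delays, so we read its independence assumption as that of (i). Its growth condition forces $\sum_jp_j=\infty$. Thus $\delta_w$ with the first-arrival audit is strongly consistent throughout that setting, and it needs no tuning to the delay laws.

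The next cases concern pattern classes, under arbitrary dependence.

\begin{enumerate}
\item \emph{A guaranteed fraction.} Let $\cA=\{A:\limsup_n|A\cap[n]|/n\ge c\}$, where $0<c\le1$. Consistency is achievable exactly when $c=1$.

If $c<1$, then $P_p(\cA)=1$ for $p\in(c,1)$, and \eqref{eq:spread} applies. If $c=1$, let $w_k$ draw $n$ uniformly from $\{k,\dots,2k\}$ and then a uniform $k$-subset of $[n]$. Take $k=|A\cap[n]|$ along a sequence with $k/n\to1$. Then $W_k(A)\ge\big((k+1)\binom nk\big)^{-1}=e^{-o(k)}$.

\item \emph{Occasional periods of complete follow-up.} Let $L:\N\to\N$ be nondecreasing. Let $\cA$ consist of the sets that contain $\{n+1,\dots,n+L(n)\}$ for infinitely many $n$. Consistency is achievable exactly when $L(n)/\log n\to\infty$. So it can be achieved even when the observed rounds have density zero and are selected by looking at the rewards.

For sufficiency, let $w_k$ give mass $1/(n(n+1))$ to $\{n+1,\dots,n+k\}$ for each $n$. Then $W_{L(n)}(A)\ge1/(n(n+1))$ infinitely often. For necessity, suppose $L(n_r)\le C\log n_r$ with $n_r\to\infty$, and take $p=e^{-1/(2C)}$. The multiples $n$ of $L(n_r)$ in $[n_r/2,n_r]$ give at least $n_r/(2C\log n_r)-1$ disjoint blocks $\{n+1,\dots,n+L(n_r)\}$. Each lies in a $P_p$-random set with probability at least $n_r^{-1/2}$. So some block does with probability tending to one. Since $L(n)\le L(n_r)$, it follows that $P_p(\cA)=1$.

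\item \emph{One loss per cohort.} Split $\N$ into consecutive blocks of a fixed size $L\ge2$. Let $\cA$ consist of the sets that omit at most one round from all but finitely many blocks. Then $P_p(\cA)=0$ for all $p<1$, so Theorem \ref{thm:ign} gives consistency for ignorable delays.

However, deleting one uniformly chosen round independently from each block gives a random member of $\cA$ that satisfies \eqref{eq:spread} with $p=1-1/L$, because $1-s/L\le(1-1/L)^s$. Thus no rule is consistent for reward-dependent delays in this class, however large $L$ is.
\end{enumerate}

\section{An illustration}

The original histogram rule can fail even when every reward arrives. Take uniform covariates, Bernoulli$(3/4)$ rewards $Y_{1,j}$ independent of them, $Y_{2,j}=1/2$, and $d_j=2^jY_{1,j}$. The delays are mutually independent, and $\E|A_n|\ge n/4$.

Run the rule of \citet{arya2020} with exploration probabilities $\pi_n\downarrow0$ and bin widths $h_n$ satisfying their condition $nh_n^d\pi_n^2/\log n\to\infty$. We may realize it so that, for large $j$, arm 1 is pulled when $U_j<\pi_j$ and arm 2 when $U_j>1-\pi_j$. In a given cube, the number of $j\le n$ with $U_j<\pi_n$ and $Y_{1,j}=0$ is binomial with mean $nh_n^d\pi_n/4$. Chernoff's bound and the Borel--Cantelli lemma show that, almost surely, the smallest number of observed failures of arm 1 in any cube grows faster than $\log n$. Likewise, every cube eventually has observations of arm 2.

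At most $\log_2n$ successes of arm 1 have arrived by time $n$. Its estimate therefore tends uniformly to zero, and $R_n\to2/3$. In contrast, $\delta_w$ is strongly consistent here when $w_k$ is the unit mass on $[k]$.

\section{Conclusion}

When delays may depend on rewards, whether strong consistency is achievable is decided by the set of rewards that eventually arrive, and the audit condition is the exact requirement on that set. The lengths of the finite delays play no role. The results are asymptotic, and the exponents in \eqref{eq:stop} were chosen only to keep the proofs short. The audit must be supplied to the rule. Some prior information of this kind is unavoidable, since by \eqref{eq:spread} no audit is passed by all infinite sets. Optimal finite-time regret for a given pattern class remains open.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}

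Write $\Delta_i=f^*-f_i$ and $\Delta=\max_i\Delta_i$. For an integer $K\ge1$, put $\Delta_i^K=\min(\Delta_i,K)$ and
\[
M_t(i,B)=\sum_{j\le t}\Big(\one_B(X_j)\Delta_i^K(X_j)-\int_B\Delta_i^K\,dP_X\Big).
\]
For $t\le n$, Hoeffding's inequality gives $P(|M_t(i,B)|>Kn^{2/3})\le2\exp(-2n^{1/3})$. There are at most $\ell n^3$ choices of $i$, $t\le n$ and $B\in\bigcup_{m\le n}\cP_m$. Hence, almost surely, for each $K$ and all large $n$, all these sums are at most $Kn^{2/3}$ in absolute value.

Intersect this event with those on which the strong law holds for $f^*(X_j)$, for each $(\Delta(X_j)-K)_+$, and for each $\one\{U_j\in\bigcup_iJ_{i,r}\}$, $r\ge1$. This is the event in the theorem.

Let $m(j)$ be the stage of round $j$. The hypotheses give $m(j)\to\infty$ and $m(j)\le2j^{1/9}$. Put $Q_j=\Delta_i^K(X_j)$ with $i=g_{m(j)-1}(X_j)$. The rounds of stage $m$ within $[n]$ form an interval, and $g_{m-1}$ is constant on each of the at most $m$ cubes of $\cP_m$. For large $n$, the sum of $Q_j$ over that interval is thus at most its length times $\rho(g_{m-1})$, plus $2mKn^{2/3}$. Summing over stages,
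\[
\sum_{j\le n}Q_j\le\sum_{j\le n}\rho(g_{m(j)-1})+8Kn^{8/9}=o(n).
\]
Once $m(j)\ge r$, Step 2 gives
\[
\Delta_{I_j}(X_j)\le(\Delta(X_j)-K)_++K\,\one\Big\{U_j\in\bigcup_iJ_{i,r}\Big\}+Q_j .
\]
Consequently
\[
\limsup_n\frac1n\sum_{j\le n}\Delta_{I_j}(X_j)\le\E(\Delta(X_1)-K)_++\frac Kr .
\]
Let $r\to\infty$ and then $K\to\infty$. Since $n^{-1}\sum_{j\le n}f^*(X_j)\to\E f^*(X_1)>0$, we obtain $R_n\to1$. \qed

\subsection{A uniform bound for the audited histogram}\label{app:est}

\begin{proof}[Proof of Lemma \ref{lem:est}]
The argument is a change of measure of the kind used in PAC-Bayesian bounds \citep{mcallester1999}. Let $z_j^{m,i,B}=\E\zeta_j^{m,i,B}=\E\big(\one_B(X_j)[Y_{i,j}]_m\big)$. Since $\E(\one_B(X_j)Y_{i,j})=F_i(B)$,
\begin{equation}\label{eq:bias}
\sum_{B\in\cP_m}|z_j^{m,i,B}-F_i(B)|\le u_m\quad\text{for all }i,j.
\end{equation}

Call a $k$-set $S$ \emph{$m$-bad} if, for some $i$ and $B\in\cP_m$,
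\[
\Big|\frac1k\sum_{j\in S}(\zeta_j^{m,i,B}-z_j^{m,i,B})\Big|>\frac{2\ell}{m^2}.
\]
The $\zeta_j^{m,i,B}$ are independent over $j$ and bounded in absolute value by $\ell m^2$. By Hoeffding's inequality, a fixed $S$ is $m$-bad with probability at most $2\ell m\exp(-2k/m^8)$.

Let $\beta_{m,k}$ be the $w_k$-mass of the $m$-bad sets. The audit is independent of the data, so $\E\beta_{m,k}$ obeys the same bound. Define
\[
\Gamma=\sum_{m\ge1}\sum_{k\ge m^9}m^4e^{k/m^8}\beta_{m,k}.
\]
Since $\sum_{k\ge m^9}e^{-k/m^8}\le2m^8e^{-m}$, we have $\E\Gamma\le4\ell\sum_mm^{13}e^{-m}<\infty$.

Now take $m,k,A$ as in the lemma, and give each $k$-set $S\subseteq A$ probability $w_k(S)/W_k(A)$. The $m$-bad sets have total probability at most $e^{k/m^8}\beta_{m,k}\le\Gamma/m^4$. An average with weights $v_j(k,A)$ is the mean, under this distribution, of the plain average over $S$. Therefore
\[
\Big|\sum_jv_j(k,A)(\zeta_j^{m,i,B}-z_j^{m,i,B})\Big|\le\frac{2\ell}{m^2}+2\ell m^2\,\frac{\Gamma}{m^4}.
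\]
Sum over the at most $m$ cubes and add the weighted average of \eqref{eq:bias}.
\end{proof}

\subsection{From separation to an audit}\label{app:sep}

We first prove a finite version of Lemma \ref{lem:sep}, with bounds that do not depend on the dimension.

\begin{lemma}\label{lem:finite}
Let $0<a<1/2$, $b=1-a$, $\lambda=b/a$ and $0<\gamma\le1/2$. Suppose that $E^-,E^+\subseteq\{0,1\}^n$ satisfy $P_a(E^-)\ge1-\gamma$ and $P_b(E^+)\ge1-\gamma$. Then there are weights $c(S)\ge0$ on the nonempty subsets of $[n]$ such that $\sum_Sc(S)\le2\gamma$ and
\[
\sum_{\emptyset\ne S\subseteq A}c(S)\lambda^{|S|}\ge1\quad\text{for every $A\subseteq[n]$ that separates $E^-$ and $E^+$.}
\]
\end{lemma}

\begin{proof}
\emph{Reduction to monotone sets.} We compress as in \citet{kleitman1966}. Fix a coordinate $j$, and call a pair of points that differ only at $j$ a fiber. In each fiber with exactly one point of $E^-$, move that point to the position with $j$th coordinate 0. In each fiber with exactly one point of $E^+$, move it to the position with $j$th coordinate 1. Since $a<1/2<b$, neither $P_a(E^-)$ nor $P_b(E^+)$ decreases.

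Every separating set $A$ remains separating. To see this, suppose that points $y^-,y^+$ of the new sets agree on $A$. Their fibers meet the old sets $E^-$ and $E^+$ respectively.
\begin{itemize}
\item If $j\notin A$, any such old points agree on $A$.
\item If $j\in A$ and $y_j^-=y_j^+=1$, the whole fiber of $y^-$ lies in the old $E^-$. Take a point of the old $E^+$ in the fiber of $y^+$, and match its $j$th coordinate within the fiber of $y^-$. These old points agree on $A$.
\item If $j\in A$ and $y_j^-=y_j^+=0$, argue symmetrically.
\end{itemize}

Each nontrivial compression lowers the number of ones in the points of $E^-$ plus the number of zeros in the points of $E^+$. After finitely many steps, $E^-$ is therefore closed downward and $E^+$ is closed upward. It suffices to treat this case.

\emph{A Fourier identity.} This step adapts the argument of \citet{li2026} for sets that are not covered by a union of two members of a family. Put $\varphi(y)=\one_{E^-}(y)$ and $\psi(z)=\one_{E^+}(1-z)$. Under $P_a$ their means $\alpha$ and $\beta$ are at least $1-\gamma$.

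Let $A$ be separating, and suppose that $\varphi(y)\psi(z)=1$. Then $y_j=z_j=0$ for some $j\in A$. Otherwise $y\ge1-z$ on $A$, and lowering $y$ to $1-z$ on $A$ would give a point of $E^-$ that agrees on $A$ with $1-z\in E^+$.

Let $\chi(u)=(u-a)/\sqrt{ab}$, so that $\lambda\chi(0)^2=1$. By the previous paragraph,
\[
\varphi(y)\psi(z)\prod_{j\in A}\big(1-\lambda\chi(y_j)\chi(z_j)\big)=0\quad\text{for all }y,z.
\]
The functions $\prod_{j\in S}\chi(y_j)$ form an orthonormal basis of $L^2(P_a)$. Denote the coefficients of $\varphi$ and $\psi$ by $\hat\varphi(S)$ and $\hat\psi(S)$. Expanding the product and integrating against $P_a\otimes P_a$ gives
\[
\alpha\beta+\sum_{\emptyset\ne S\subseteq A}(-\lambda)^{|S|}\hat\varphi(S)\hat\psi(S)=0.
\]
Hence the weights $c(S)=|\hat\varphi(S)\hat\psi(S)|/(\alpha\beta)$, which do not depend on $A$, satisfy the required lower bound. By the Cauchy--Schwarz inequality and Parseval's identity,
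\[
\sum_{S\ne\emptyset}c(S)\le\sqrt{\frac{(1-\alpha)(1-\beta)}{\alpha\beta}}\le\frac{\gamma}{1-\gamma}\le2\gamma. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sep}]
Put $\lambda_r=(1+2\eta_r)/(1-2\eta_r)$, and fix $r,s\ge1$. Choose compact sets $K^\pm\subseteq E_r^\pm$ with $P_{1/2\pm\eta_r}(K^\pm)\ge1-4^{-s}$. Their projections on the first $n$ coordinates have at least the same measure. Lemma \ref{lem:finite} applied to these projections gives weights $c_n$, which we extend by zero to all nonempty finite subsets of $\N$.

By a diagonal argument, a subsequence of the $c_n$ converges pointwise to some $c_{r,s}$. Fatou's lemma gives $\sum_Sc_{r,s}(S)\le2\cdot4^{-s}$.

Let $A\in\mathcal F$. The sets of pairs in $K^-\times K^+$ that agree on $A\cap[n]$ are compact and decrease to the empty set. One of them is therefore empty, say for $n=n_0$. Thus the fixed finite set $A\cap[n_0]$ separates the projections for every $n\ge n_0$. The lower bound of Lemma \ref{lem:finite} for this set involves a fixed finite sum, so it passes to the limit:
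\[
\sum_{S\subseteq A}c_{r,s}(S)\lambda_r^{|S|}\ge1 .
\]

For $|S|=k$, define $w_k(S)=\sum_{r,s\ge1}2^{-r}2^{s-1}c_{r,s}(S)$. The total mass over all $k$ is at most $\sum_{r,s}2^{-r-s}=1$, so $w$ is an audit. For every $A\in\mathcal F$ and every $r$,
\[
\sum_kW_k(A)\lambda_r^k\ge2^{-r}\sum_{s\ge1}2^{s-1}=\infty .
\]
The root test gives $\limsup_kW_k(A)^{1/k}\ge1/\lambda_r$. Since $\lambda_r\to1$ and $W_k\le1$, the set $A$ passes.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ign}}\label{app:ign}

\emph{Necessity.} If $P_p(\cA)>0$, then $P_p(\cA)=1$ by Kolmogorov's zero--one law. Take uniform covariates and no errors. Let $d_j=\infty$ if the first coordinate $X_{j1}$ is below $1-p$, and $d_j=0$ otherwise. These delays are ignorable, and $A_\infty\sim P_p$.

Compare the two models $f_1(x)=1\pm(1-p-x_1)_+$, with $f_i\equiv1$ for $i\ge2$. Any rule receives the same observations in both. Its two regrets in round $j$ add up to $(1-p-X_{j1})_+$, which has positive mean. So the rule is inconsistent in at least one model.

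\emph{Sufficiency.} Use the strategy of Section \ref{sec:strategy} with the following choices. Call $B\in\cP_m$ \emph{visited} if it contains one of $X_1,\dots,X_{m^9}$. End stage $m$ after its first round $n\ge m^9$ at which every arm has $m^9$ observed rewards in every visited cube. On a visited cube, let $g_m$ choose the arm with the largest average of $[Y]_m$ over the first $m^9$ such rewards to arrive. Elsewhere let $g_m=1$.

We first show that every stage ends. Almost surely all visited cubes have positive $P_X$-measure. If $P_X(B)>0$, the complement of $H=\{j:X_j\in B,\ U_j\in J_{i,m}\}$ has law $P_p$ for some $p\in(0,1)$. So almost surely this complement is not in $\cA$. The closure properties of $\cA$ then make $A_\infty\cap H$ infinite. If stage $m$ never ended, every round of $H$ would pull arm $i$ in $B$, and the stopping criterion would be met. This is a contradiction.

Next condition on $\xi$ and $(X_j,U_j)_{j\ge1}$, and list the observed rounds in order of arrival, breaking ties by index. By ignorability, the index $j$ and the arm $i$ of each entry are determined by the rewards listed before it. The event that this entry is $(j,i)$, with the earlier entries in a given set, therefore depends only on the errors of rounds other than $j$. So, given the earlier entries, its error has the original law of $\epsilon_{i,j}$.

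The centered truncated rewards are thus martingale differences bounded by $2m$. By Azuma's inequality, each average used in stage $m$ is within $1/m$ of the average of its conditional means, except with probability $2\exp(-m^5/8)$. This remains summable after a union over at most $\ell m$ arm--cube pairs. By uniform continuity and uniform integrability, the conditional means for arm $i$ in $B$ differ from $f_i(x)$, $x\in B$, by $o(1)$, uniformly in $i$, $B$ and $x$.

Finally, a cube of measure at least $m^{-2}$ is unvisited with probability at most $\exp(-m^7)$. Almost surely, then, the unvisited cubes of $\cP_m$ have total measure at most $1/m$ for all large $m$. The $f_i$ are bounded, so $\rho(g_m)\to0$ almost surely. Theorem \ref{thm:general} completes the proof. \qed

\end{document}
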